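\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{pifont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\SBA}{\mathrm{SBA}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{Noisy Ground Truth Singles Out\\ the Matthews Correlation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lists of desirable properties rule out many classification measures, but they leave infinitely many candidates. Can such a list determine a single measure? We show that it can. We add one requirement to the known ones: appending a small share of randomly labeled elements to the test set should not change which of two classifiers has the higher expected score. Among continuous scale-invariant measures for two or three classes, the Matthews Correlation Coefficient is the only one, up to a linear transformation, that combines this requirement with symmetry, class-symmetry, maximal agreement, and a constant baseline. For $m\ge4$ classes there are exactly $m-2$ such measures, and a weak form of monotonicity again leaves only the Matthews Coefficient. No differentiability or functional form is assumed. We deduce an impossibility theorem for multiclass evaluation. We also settle which Generalized Means measures can be converted to a distance: precisely those with a nonnegative exponent, which excludes Symmetric Balanced Accuracy. These results answer two open questions of G\"osgens, Zhiyanov, Tikhonov, and Prokhorenkova.
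\end{abstract}

\section{Introduction}

The outcome of a comparison between classifiers often depends on the \emph{performance measure} used. G\"osgens, Zhiyanov, Tikhonov, and Prokhorenkova~\cite{good} proposed to choose the measure by its formal properties. Central among these is the \emph{constant baseline}: a random prediction should get the same expected score whatever its class sizes are. They proved that a monotone binary measure with a constant baseline cannot be a distance, and that all their other properties are satisfied by an infinite family of Generalized Means measures. This family contains the Matthews Correlation Coefficient (CC) and Symmetric Balanced Accuracy (SBA). The remaining freedom matters: in one of their experiments, CC and SBA disagree on almost a fifth of the comparisons. They asked whether some set of desirable properties defines a measure uniquely, and whether the Generalized Means measures, SBA in particular, become distances after a continuous transformation. We answer both questions.\footnote{Appendix~\ref{sec:related} compares our results with earlier work.}

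Our starting point is the reason given in~\cite{good} for wanting a distance: the reference labels are usually imperfect. We consider the most harmless imperfection, namely that some test elements were labeled blindly. Their labels are distributed like the random labelings in the definition of the constant baseline, and they carry no information about any classifier. We call a measure \emph{noise-consistent} if a small share of such elements does not change the order of the expected scores. The requirement concerns only the order, and the scores themselves may change in any way.

Our main theorem lists all continuous scale-invariant measures that are noise-consistent and have four properties from~\cite{good}: maximal agreement, symmetry, class-symmetry, and constant baseline. For two or three classes, CC is the only one. For $m\ge4$ classes, there are $m-3$ further solutions, built from the principal minors of the centered confusion matrix. Each of them can fail to reward the correction of two swapped predictions, so a weak monotonicity requirement characterizes CC for every $m$. For comparison, the structure theorem of~\cite{good} treats two classes, assumes a convergent Taylor expansion whose nonlinear terms vanish, and leaves a function of two variables free. Here the number of classes is arbitrary, only continuity is assumed, and both the linear form of CC and its normalization are derived.

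The theorem has two further consequences. For three or more classes, the five properties are incompatible with monotonicity in the sense of~\cite{good}. Also, every measure with the five properties can be converted to a distance. We complement the latter fact by showing that the Generalized Means measure with exponent $r$ can be converted to a distance if and only if $r\ge0$, and that SBA cannot be converted for any number of classes.

\section{Performance measures for classification}\label{sec:measures}

Fix the number of classes $m\ge2$. For a true labeling $A$ and a predicted labeling $B$ of $n$ elements, the entry $c_{ij}$ of the confusion matrix $\C=\C(A,B)$ counts the elements $x$ with $A(x)=i$ and $B(x)=j$. A measure is a real function $M(A,B)=M(\C)$. To avoid conventions for division by zero, we only score labelings in which \emph{every class occurs}. All properties and conclusions refer to such labelings.

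Let $P=\C/n$. Its row sums $p$ and column sums $q$ are the true and predicted class proportions. We put
\[
D=P-pq^\top,\qquad \Sigma_p=\diag(p)-pp^\top,
\]
and call $D$ the \emph{centered confusion matrix}. For a perfect prediction, $D=\Sigma_p$.

\begin{definition}
A measure is \emph{regular} if it depends only on $P$ and extends continuously to all nonnegative real matrices with total sum one and positive row and column sums.
\end{definition}

All measures in~\cite[Table~1]{good} are regular. Three of them are important here. The \emph{Matthews Correlation Coefficient}~\cite{matthews}, in the multiclass form of Gorodkin~\cite{gorodkin}, and \emph{Symmetric Balanced Accuracy} are
\[
\CC=\frac{\tr D}{\sqrt{\tr\Sigma_p\cdot\tr\Sigma_q}},\qquad
\SBA=\frac1{2m}\sum_{i=1}^m\left(\frac{P_{ii}}{p_i}+\frac{P_{ii}}{q_i}\right).
\]
For $m=2$ and $r\in\R$, the \emph{Generalized Means} measure is
\[
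\GM_r=\frac{D_{11}}{\mu_r(p_1p_2,\,q_1q_2)},\qquad
\mu_r(x,y)=\left(\frac{x^r+y^r}{2}\right)^{1/r},\qquad \mu_0(x,y)=\sqrt{xy}.
\]
We have $\GM_0=\CC$ and $\GM_{-1}=2\,\SBA-1$. One more family appears in our characterization. Let $\sigma_k(X)$ be the sum of the principal $k\times k$ minors of a matrix $X$.

\begin{definition}
For $1\le k\le m-1$, the \emph{correlation coefficient of order $k$} is
\[
\CC_k=\frac{\sigma_k(D)}{\sqrt{\sigma_k(\Sigma_p)\,\sigma_k(\Sigma_q)}}\,.
\]
\end{definition}

The denominator is positive because $\Sigma_p$ is positive semidefinite of rank $m-1$. Clearly, $\CC_1=\CC$. At the other end, $\CC_{m-1}=\det P/\sqrt{\prod_ip_iq_i}$ is the measure of Itai and Katz~\cite{itai}.

\section{Properties of validation measures}\label{sec:properties}

We first recall the properties from~\cite{good} that we use and then introduce the new ones. Table~\ref{tab:properties} shows which of the above measures have them.

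\begin{table}[t]
\centering
\caption{Maximal agreement, symmetry, class-symmetry, constant baseline, noise consistency, swap-monotonicity, and convertibility to a distance}
\label{tab:properties}
\vspace{4pt}
\begin{tabular}{l|ccccc|cc}
\toprule
Measure & Max & Sym & CSym & CB & NC & Swap & Conv\\
\midrule
$\CC$ & \cmark&\cmark&\cmark&\cmark&\cmark&\cmark&\cmark\\
$\CC_k$, $2\le k\le m-2$ & \cmark&\cmark&\cmark&\cmark&\cmark&\xmark&\cmark\\
$\CC_{m-1}$, $m\ge3$ & \xmark&\cmark&\cmark&\cmark&\cmark&\xmark&\xmark\\
\midrule
$\GM_r$, $r>0$ (binary) & \cmark&\cmark&\cmark&\cmark&\xmark&\cmark&\cmark\\
$\GM_r$, $r<0$ (binary) & \cmark&\cmark&\cmark&\cmark&\xmark&\cmark&\xmark\\
$\SBA$ & \cmark&\cmark&\cmark&\cmark&\xmark&\cmark&\xmark\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Agreement, symmetry, and constant baseline}

\emph{Maximal agreement} means that $M$ has a maximum $c_{\max}$, attained exactly at the diagonal matrices. \emph{Minimal agreement} means that $M$ has a minimum, attained exactly at the matrices with zero diagonal. A measure is \emph{symmetric} if transposing $\C$ does not change it, and \emph{class-symmetric} if applying the same permutation to the rows and columns does not change it.

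Let $U(\nu)$ be the uniform distribution on labelings with class sizes $\nu=(\nu_1,\dots,\nu_m)$. A measure has a \emph{constant baseline} if $\E_{B\sim U(\nu)}M(A,B)$ equals the same number $c_{\text{base}}$ for all $n$, $A$, and $\nu$.

\subsection{Monotonicity}

A measure is \emph{monotone} if it strictly increases when one unit is moved from an off-diagonal entry $c_{ij}$ to $c_{ii}$ or to $c_{jj}$. Such a step changes the class sizes. We also use a weaker property, which concerns only a pair of steps that leaves the class sizes intact.

\begin{definition}
A measure is \emph{swap-monotone} if, for all $i\ne j$, it strictly increases when $c_{ij}$ and $c_{ji}$ are both decreased by one while $c_{ii}$ and $c_{jj}$ are both increased by one.
\end{definition}

\subsection{Noise consistency}

Suppose that a \emph{batch} of $N$ new elements is appended to the test set. Their reference labels are assigned blindly: they form a labeling $R\sim U(\nu)$, where $\nu$ is any vector of nonnegative integers with sum $N$. In particular, the annotator may give all of them the same label. The classifier produces a labeling $B'$ of the batch with the same class proportions $q$ as before, which requires $Nq$ to be an integer vector. Its expected score is then
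\[
M_\nu(A,B)=\E_{R\sim U(\nu)}\,M\bigl(\C(A,B)+\C(R,B')\bigr).
\]
This value does not depend on the choice of $B'$.

\begin{definition}\label{def:nc}
A measure $M$ is \emph{noise-consistent} if there is $\varepsilon>0$ such that
\[
M(A,B_1)\ge M(A,B_2)\quad\Longleftrightarrow\quad M_\nu(A,B_1)\ge M_\nu(A,B_2)
\]
for all $n$, all labelings $A,B_1,B_2$ of $n$ elements, and all $\nu$ with sum $N\le\varepsilon n$ for which both values on the right are defined.
\end{definition}

In the terminology of~\cite{good}, $M$ and $M_\nu$ must be consistent on every such triplet $(A,B_1,B_2)$. The constant baseline says that a test set with only random labels favors no classifier. Noise consistency extends this idea to test sets in which only some labels are random. It demands nothing when a classifier changes its class proportions on the batch, or when the errors of the annotator depend on the elements.

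For large test sets, appending a batch has the same effect on $P$ as replacing each true label, with a fixed probability, by an independent draw from a fixed distribution. For two classes, this is the usual class-conditional label noise.

\subsection{Convertibility to a distance}

The distance property of~\cite{good} allows only linear transformations. We allow every continuous transformation that retains the comparisons made by the measure.

\begin{definition}
A bounded measure $M$ is \emph{convertible to a distance} if there is a continuous strictly decreasing function $\psi$ on $[\inf M,\sup M]$ such that $\psi(M(A,B))$ is a metric on the labelings of $n$ elements for every $n$.
\end{definition}

\section{Uniqueness theorem for classification}\label{sec:main}

By \emph{the five properties} we mean maximal agreement, symmetry, class-symmetry, constant baseline, and noise consistency.

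\begin{theorem}\label{thm:main}
Let $m\ge2$. A regular measure $M$ has the five properties if and only if
\[
M=\alpha+\beta\,\CC_k\qquad\text{for some }\alpha\in\R,\ \beta>0,\text{ and }1\le k\le\max\{1,m-2\}.
\]
Such a measure is swap-monotone if and only if $k=1$. Thus, up to the choice of $\alpha$ and $\beta$, the Matthews Correlation Coefficient is the only regular swap-monotone measure with the five properties. For $m\le3$, swap-monotonicity need not be assumed.
\end{theorem}

Appendix~\ref{sec:checking} verifies the properties of $\CC_k$, and Appendix~\ref{sec:analysis} proves that there are no other solutions. Let us outline the second part.

Batches with a single label shrink $D$ and move $p$. Hence, the comparisons made by $M$ come from one ordering of the pairs $(D,q)$ that does not depend on $p$. The two symmetries force ties in this ordering between predictions with different class sizes. A random batch perturbs two tied predictions differently, yet it must preserve the tie. This gives difference equations, which turn into differential equations as $n$ grows. Together with the constant baseline, they show that near $D=0$ the measure is affine along every rank-one direction. Such functions are combinations of minors, and only one $\sigma_k$ can occur. Maximal agreement then fixes the normalization. Finally, a second family of ties extends the formula to all confusion matrices.

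For two classes, CC has every property of~\cite{good} except distance, so noise consistency selects exactly one of the measures recommended there. With more classes, a conflict appears.

\begin{theorem}\label{thm:impossibility}
For $m\ge3$, a regular measure with the five properties satisfies neither monotonicity nor minimal agreement.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to consider $\CC_k$. Start from the matrix with all entries equal to~$2$ and correct one swapped pair, which takes two monotonicity steps. The matrix $D$ changes from zero to a matrix of rank one, so $\CC_k$ stays zero for $k\ge2$. For $k=1$, we use the example from~\cite{good}:
\[
\C_1=\left(\begin{smallmatrix}1&0&0\\7&0&0\\0&0&1\end{smallmatrix}\right),\qquad
\C_2=\left(\begin{smallmatrix}1&0&0\\6&1&0\\0&0&1\end{smallmatrix}\right),
\]
padded with zeros to size $m\times m$. The matrix $L\C_2+I$ is obtained from $L\C_1+I$ by $L$ monotonicity steps. However, as $L\to\infty$, we have $\CC(L\C_1+I)\to9/\sqrt{480}>0.41$ and $\CC(L\C_2+I)\to0.4$.

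For minimal agreement, take the matrix with zeros on the diagonal and ones elsewhere. It has $\CC_k=(-1)^k/(m-1)^k$. The matrix of an $m$-cycle also has zero diagonal and gives $(-1)^k/\binom{m-1}{k}$, which is a different value if $k\ge2$. For $k=1$, letting $c_{12}=c_{21}\to\infty$ in the first matrix gives $\CC\to-1\ne-1/(m-1)$.
\end{proof}

Let us see which measures become available when one of the five properties is dropped. For the examples below, noise consistency follows from Equation~\eqref{eq:pooled} in Appendix~\ref{sec:checking}.

\paragraph{Discarding a symmetry}
Macro-averaged precision, $\frac1m+\frac1m\sum_iD_{ii}/q_i$, has all five properties except symmetry, and it also has minimal agreement. For $m\ge3$ and a diagonal matrix $W$ with positive diagonal entries that are not all equal, the measure $\tr(WD)/\sqrt{\tr(W\Sigma_p)\tr(W\Sigma_q)}$ lacks only class-symmetry.

\paragraph{Discarding maximal agreement}
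The unnormalized measure $\tr D$ has the other four properties, and it is monotone.

\paragraph{Discarding constant baseline}
For $m=2$, the measure $\CC+\frac14\CC^2$ has the other four properties. Indeed, a batch multiplies CC by a factor in $(0,1]$ and adds a centered random term. Neither the factor nor the variance of this term depends on the prediction, see Equation~\eqref{eq:null}.

\paragraph{Discarding noise consistency}
Cohen's Kappa, SBA, and all $\GM_r$ have the other four properties~\cite{good} and are swap-monotone. By Theorem~\ref{thm:main}, none of them except $\GM_0$ is noise-consistent.

\section{Converting measures to distances}\label{sec:distance}

Noise consistency concerns random errors in the reference labels, while the triangle inequality limits the effect of arbitrary errors. The next theorem shows that CC is also the boundary case for this second kind of robustness.

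\begin{theorem}\label{thm:distance}
\leavevmode
\begin{enumerate}
\item Every regular measure with the five properties is convertible to a distance.
\item $\GM_r$ is convertible to a distance if and only if $r\ge0$. In this case, $\arccos\GM_r$ is a metric.
\item $\SBA$ is not convertible to a distance for any $m\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Statement~\ref{st:angle} in Appendix~\ref{sec:checking}. It includes the case $r=0$, which is known~\cite{good}. For $r>0$, we have
\[
\frac1{\mu_r(x,y)}=\int_0^\infty e^{-tx^r}e^{-ty^r}\,d\omega(t),\qquad
d\omega(t)=\frac{2^{1/r}}{\Gamma(1/r)}\,t^{1/r-1}dt.
\]
Map a labeling $A$ to the tensor product of the vector $\bigl((\mathbf 1\{A(x)=1\}-p_1)/\sqrt n\bigr)_x\in\R^n$ and the function $t\mapsto e^{-t(p_1p_2)^r}$ in $L^2(\omega)$. The inner product of the images of $A$ and $B$ is $\GM_r(A,B)$. The images are unit vectors, and they are distinct because their signs determine the labelings. So $\arccos\GM_r$ is the angle between them, which is a metric.

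For the negative claims, let $B$ have $m$ classes of size $L$, and let $x$ belong to class~$1$. Obtain $C$ from $B$ by moving $x$ to class~$2$. Obtain $A$ from $B$ by moving all the \emph{other} elements of class~$1$ to class~$2$. As $L\to\infty$,
\[
\SBA(B,C)\to1,\qquad \SBA(A,B)\to1-\tfrac3{4m},\qquad \SBA(A,C)\to1-\tfrac5{4m}.
\]
For $m=2$ and $r<0$, we similarly get $\GM_r(B,C)\to1$, while
\[
\GM_r(A,B)=\frac{L}{\mu_r(2L-1,L^2)}\to2^{1/r-1},\qquad
\GM_r(A,C)=\frac{-(L-1)}{\mu_r(2L-1,L^2-1)}\to-2^{1/r-1}.
\]
If $\psi(M)$ were a metric for one of these measures, we would have
\[
|\psi(M(A,B))-\psi(M(A,C))|\le\psi(M(B,C))\to\psi(1)=0.
\]
Then $\psi$ would take the same value at two different points, a contradiction.
\end{proof}

\section{Inconsistency of measures under noise}

A small binary example shows what happens without noise consistency. Take $100$ elements, $10$ of which are positive. The classifier $B_1$ predicts $10$ positives, and $4$ of them are correct. The classifier $B_2$ predicts $50$ positives, including all $10$ true ones. Now append $100$ elements and label a random half of them positive. The measures in Table~\ref{tab:example} are linear in the confusion matrix for fixed class sizes, so their expected values are found by substituting the expected matrix. Every measure except CC reverses its verdict. In particular, $\GM_1$ and SBA reverse it in opposite directions, although they have the same properties in~\cite{good}.

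\begin{table}[h]
\centering
\caption{Scores before and after appending random labels; the winner is in bold}
\label{tab:example}
\vspace{4pt}
\begin{tabular}{ll|ccccc}
\toprule
 & & $F_1$ & Kappa & $\GM_1$ & SBA & CC\\
\midrule
Clean test set & $B_1$ & \textbf{0.400} & \textbf{0.333} & \textbf{0.333} & 0.667 & 0.333\\
 & $B_2$ & 0.333 & 0.200 & 0.294 & \textbf{0.689} & 0.333\\
\midrule
With the batch (expected) & $B_1$ & 0.225 & 0.088 & 0.100 & \textbf{0.560} & 0.109\\
 & $B_2$ & \textbf{0.438} & \textbf{0.100} & \textbf{0.109} & 0.555 & 0.109\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}

We have shown that a short list of properties determines the Matthews Correlation Coefficient for any number of classes. This refines the advice of~\cite{good}. For binary problems, CC is the only one of the measures recommended there whose comparisons are unaffected by blindly labeled data. For multiclass problems, a choice has to be made. SBA has minimal agreement, but it is neither noise-consistent nor convertible to a distance. CC has both of these properties, and its known failures of monotonicity and minimal agreement cannot be repaired without losing one of the five properties.

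Two directions remain open. One is to describe all noise-consistent measures without assuming the symmetries, which would cover cost-sensitive evaluation. The other is to find an analog of Theorem~\ref{thm:main} for ranking and probability measures.

\begin{thebibliography}{99}

\bibitem{ball}
J.~M. Ball, J.~C. Currie, and P.~J. Olver.
Null Lagrangians, weak continuity, and variational problems of arbitrary order.
\emph{Journal of Functional Analysis}, 41(2):135--174, 1981.

\bibitem{chen}
Y.~Chen, S.~Feng, P.~Kattuman, and F.-Y. Yu.
Data reliability scoring.
In \emph{ACM Conference on Economics and Computation}, 2026. arXiv:2510.17085.

\bibitem{fulton}
W.~Fulton and J.~Harris.
\emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{gorodkin}
J.~Gorodkin.
Comparing two $K$-category assignments by a $K$-category correlation coefficient.
\emph{Computational Biology and Chemistry}, 28:367--374, 2004.

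\bibitem{cluster}
M.~G\"osgens, A.~Tikhonov, and L.~Prokhorenkova.
Systematic analysis of cluster similarity indices: How to validate validation measures.
In \emph{International Conference on Machine Learning}, 2021. arXiv:1911.04773.

\bibitem{good}
M.~G\"osgens, A.~Zhiyanov, A.~Tikhonov, and L.~Prokhorenkova.
Good classification measures and how to find them.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2201.09044.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{itai}
U.~Itai and N.~Katz.
Goodness of fit metrics for multi-class predictor. arXiv:2208.05651, 2022.

\bibitem{kong}
Y.~Kong.
Dominantly truthful peer prediction mechanisms with a finite number of tasks.
\emph{Journal of the ACM}, 71(2), 2024.

\bibitem{matthews}
B.~W. Matthews.
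Comparison of the predicted and observed secondary structure of T4 phage lysozyme.
\emph{Biochimica et Biophysica Acta}, 405(2):442--451, 1975.

\bibitem{menon}
A.~K. Menon, B.~van Rooyen, C.~S. Ong, and R.~C. Williamson.
Learning from corrupted binary labels via class-probability estimation.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem{opitz}
J.~Opitz.
A closer look at classification evaluation metrics and a critical reflection of common evaluation practice. arXiv:2404.16958, 2024.

\bibitem{pierard}
S.~Pi\'erard, A.~Halin, A.~Cioppa, A.~Deli\`ege, and M.~Van Droogenbroeck.
Foundations of the theory of performance-based ranking. arXiv:2412.04227, 2024.

\bibitem{sebastiani}
F.~Sebastiani.
An axiomatically derived measure for the evaluation of classification algorithms.
In \emph{International Conference on the Theory of Information Retrieval}, 2015.

\bibitem{xu}
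Y.~Xu, P.~Cao, Y.~Kong, and Y.~Wang.
$\mathcal L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1909.03388.

\end{thebibliography}

\appendix

\section{Related work}\label{sec:related}

The closest work is~\cite{good}, which builds on a study of clustering indices~\cite{cluster}. We take four of our five properties from it, as well as the idea of proving the triangle inequality by writing a measure as a cosine. Other lists of properties were proposed by Sebastiani~\cite{sebastiani} and Opitz~\cite{opitz}, who use them to compare and recommend measures. Pi\'erard et al.~\cite{pierard} give axioms for orderings of classifiers that express different priorities, and CC does not satisfy them. We are not aware of an earlier axiomatic characterization of the multiclass Matthews Coefficient.

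The idea that label noise should preserve the order of classifiers comes from the literature on learning with noisy labels. Menon et al.~\cite{menon} show that the binary balanced error and AUC are immune to mutual contamination of the classes, and they study the uniqueness of balanced error in this respect. Xu et al.~\cite{xu} use Kong's determinant mutual information $|\det P|$~\cite{kong}, whose order is preserved by every invertible noise matrix. Chen et al.~\cite{chen} prove that the Gram determinant is essentially the only score whose order is the same under all observation processes.

Invariance under all noise matrices is too strong for our purpose, since a determinant does not distinguish a perfect prediction from one in which three classes are cyclically permuted. Definition~\ref{def:nc} involves only labels that are independent of the elements, and, like the constant baseline, it is imposed on exact expectations over finite test sets. All $\CC_k$ satisfy it, and for $m\ge3$ the determinant is precisely the member of this family that Theorem~\ref{thm:main} excludes.

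Two ingredients of our proofs are known in other settings. The cancellation of sampling noise in determinants, used in Lemma~\ref{lem:minors}, also underlies Kong's mechanism~\cite{kong}. Functions that are affine in all rank-one directions are known to be combinations of minors from the theory of null Lagrangians~\cite{ball}. We include the short argument for the polynomial case that we need.

\section{Checking the properties}\label{sec:checking}

Here we prove the ``if'' part of Theorem~\ref{thm:main} and the claim about swap-monotonicity. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and let $V\subset\R^m$ be the subspace of vectors with zero sum.

Regularity and both symmetries of $\CC_k$ are immediate. Correcting a swapped pair adds $(e_i-e_j)(e_i-e_j)^\top/n$ to $D$ and keeps $p$ and $q$ fixed. This increases $\tr D$, so CC is swap-monotone. If we start from $D=0$, the result has rank one, so $\CC_k$ is not swap-monotone for $k\ge2$.

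\subsection{Constant baseline and noise consistency}

\begin{lemma}\label{lem:minors}
Let $D'$ be the centered confusion matrix of $R\sim U(\nu)$ and a fixed labeling $B'$ of $N$ elements. Then $\E\,\sigma_k(X+tD')=\sigma_k(X)$ for every $m\times m$ matrix $X$, every $t\in\R$, and every $k\ge1$.
\end{lemma}

\begin{proof}
We have $ND'=\sum_x\alpha_x\beta_x^\top$, where $\alpha_x=e_{R(x)}-\nu/N$ and $\beta_x=e_{B'(x)}-q$. By the Cauchy--Binet formula, an $\ell\times\ell$ minor of $D'$ is a non-random linear combination of determinants $\det(\alpha_{x,i})_{x\in S,\,i\in I}$ with $|S|=|I|=\ell$. For $\ell=1$, these have mean zero because $\E\alpha_x=0$. For $\ell\ge2$, exchanging the labels of two elements of $S$ preserves the distribution of $R$ and flips the sign, so the mean is again zero. Finally, each minor of $X+tD'$ equals the corresponding minor of $X$ plus a linear combination of minors of $D'$ of positive order.
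\end{proof}

Taking $X=0$ shows that $\CC_k$ has constant baseline zero. Now append a batch and put $\lambda=n/(n+N)$. The predicted proportions remain $q$, so the new true proportions and centered matrix are
\begin{equation}\label{eq:pooled}
\tilde p=\lambda p+(1-\lambda)\nu/N,\qquad \tilde D=\lambda D+(1-\lambda)D'.
\end{equation}
By Lemma~\ref{lem:minors}, the expected score is
\[
\lambda^k\sqrt{\sigma_k(\Sigma_p)/\sigma_k(\Sigma_{\tilde p})}\cdot\CC_k(A,B).
\]
The first factor is positive and does not depend on $B$. Hence, $\CC_k$ is noise-consistent, with no restriction on the size of the batch.

\subsection{Maximal agreement and distance}

\begin{statement}\label{st:angle}
For $1\le k\le\max\{1,m-2\}$, the measure $\CC_k$ has maximal agreement and $\arccos\CC_k$ is a metric. For $m\ge3$, the measure $\CC_{m-1}$ does not have maximal agreement.
\end{statement}

\begin{proof}
Let $X_A$ be the $n\times m$ matrix with rows $(e_{A(x)}-p)^\top/\sqrt n$. Then $X_A^\top X_B=D$ and $X_A^\top X_A=\Sigma_p$. In particular, $X_A$ is injective on $V$ and vanishes on constant vectors. Let $\Lambda^kX$ be the matrix of all $k\times k$ minors of $X$. The Cauchy--Binet formula gives $\sigma_k(D)=\langle\Lambda^kX_A,\Lambda^kX_B\rangle$ for the Frobenius inner product. So $\CC_k$ is the cosine of the angle between these two matrices, and it remains to show that $\CC_k(A,B)=1$ implies $A=B$.

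Suppose that $\Lambda^kX_A$ is a positive multiple of $\Lambda^kX_B$. If $k=1$, then $X_A=\theta X_B$ with $\theta>0$. If $2\le k\le m-2$, then $X_A$ and $X_B$ map each $k$-dimensional subspace of $V$ to the same subspace. Since $k<\dim V$, every line in $V$ is an intersection of such subspaces. Thus, $X_Av$ is parallel to $X_Bv$ for all $v\in V$, which gives $X_A=\theta X_B$ with $\theta\ne0$. In both cases, subtracting two rows yields
\[
e_{A(x)}-e_{A(y)}=\theta\,(e_{B(x)}-e_{B(y)})\qquad\text{for all }x,y.
\]
If $\theta>0$, this implies $A=B$. If $\theta<0$, it implies $A(x)=B(y)$ whenever $A(x)\ne A(y)$, which is impossible with three or more classes.

For the last claim, obtain $B$ from $A$ by cyclically permuting three class names. On matrices with zero row and column sums, $\sigma_{m-1}$ is the determinant of the restriction to $V$. An even permutation has determinant one on $V$, so $\CC_{m-1}(A,B)=1=\CC_{m-1}(A,A)$.
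\end{proof}

\section{Theoretical analysis}\label{sec:analysis}

We now prove the ``only if'' part of Theorem~\ref{thm:main}. Throughout, $M$ is a regular measure with the five properties.

\subsection{Notation and standard facts}

Let $\Delta$ be the set of probability vectors in $\R^m$ with positive entries. Let $\D$ be the space of real $m\times m$ matrices with zero row and column sums, which we identify with the linear operators on $V$. For $p,q\in\Delta$, put
\[
K(p,q)=\{D\in\D:\ pq^\top+D\ge0\text{ entrywise}\},\qquad F(D,p,q)=M(pq^\top+D).
\]
The set $K(p,q)$ is compact and convex, and it contains $0$ in its interior. A permutation $\pi$ acts on vectors by permuting the coordinates, and on matrices by permuting the rows and columns simultaneously. By continuity, both symmetries of $M$ hold for real matrices, and $M(\diag p)=c_{\max}$ for all $p\in\Delta$.

We call the vectors $u_{ij}=e_i-e_j$ with $i\ne j$ \emph{contrasts}. The matrices $u_{im}u_{jm}^\top$ with $i,j<m$ form a basis of $\D$. A quadratic form on $V$ is determined by its values on the contrasts. Also,
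\begin{equation}\label{eq:sigma}
\Sigma_q=\sum_{g<h}q_gq_h\,u_{gh}u_{gh}^\top.
\end{equation}
We write $\partial_X$ for the derivative in the direction $X\in\D$. Derivatives of continuous functions are understood in the sense of distributions.

We use two facts about the symmetric group $S_m$~\cite[Proposition~3.12 and Lecture~4]{fulton}. First, the exterior powers $\Lambda^\ell V$ with $0\le\ell\le m-1$ are irreducible, even over $\mathbb C$. By Schur's lemma, each has only one invariant bilinear form up to a factor. Second, the permutation representation on unordered pairs of classes is a sum of pairwise non-isomorphic irreducible representations.

Let $p,q\in\Delta$ be rational, and let $D_L$ be the centered confusion matrix of a labeling with class sizes $Lp$ and a random labeling from $U(Lq)$. The standard moments of a random table with fixed margins, and Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, give
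\begin{equation}\label{eq:null}
\E D_L=0,\qquad \E\,(D_L)_{ig}(D_L)_{jh}=\frac{(\Sigma_p)_{ij}(\Sigma_q)_{gh}}{L-1},\qquad \E\|D_L\|^3=O(L^{-3/2}).
\end{equation}
Letting $L\to\infty$ in the constant baseline property gives $F(0,p,q)=c_{\text{base}}$, as in~\cite{good}. Since $pq^\top$ is not diagonal, $c_{\text{base}}<c_{\max}$. After an increasing linear transformation, we may assume that $c_{\text{base}}=0$ and $c_{\max}=1$. Our goal is to show that $M=\CC_k$ for some $k$.

\subsection{Batches with a single label}

\begin{lemma}\label{lem:shrink}
Let $p,p'\in\Delta$ and $\lambda\in(0,1]$ be rational, with $\lambda p\le p'$ entrywise. Then, for all $q_1,q_2\in\Delta$, $D_1\in K(p,q_1)$, and $D_2\in K(p,q_2)$,
\[
F(D_1,p,q_1)\ge F(D_2,p,q_2)\quad\Longleftrightarrow\quad F(\lambda D_1,p',q_1)\ge F(\lambda D_2,p',q_2).
\]
\end{lemma}

\begin{proof}
For $P=pq^\top+D$, put $TP=\lambda P+(p'-\lambda p)q^\top=p'q^\top+\lambda D$. We must show that $M$ and $M\circ T$ order the matrices with row sums $p$ in the same way.

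First, let $P_1$ and $P_2$ be rational, and let $N$ be a common denominator of their column sums. Choose $L$ such that $L\lambda P_1$, $L\lambda P_2$, and $L(p'-\lambda p)/N$ have integer entries and $N\le\varepsilon\lambda L$. The two integer matrices have equal row sums, so they arise from the same true labeling. For each $j$, append $L(p'_j-\lambda p_j)/N$ batches, one at a time, each consisting of $N$ elements with label $j$. These batches involve no randomness, and each preserves the comparison. The final matrices are $L\cdot TP_1$ and $L\cdot TP_2$.

Now let $P_1,P_2$ be real with $M(P_1)>M(P_2)$. The matrices with row sums $p$ and positive column sums form a convex set in which the rational ones are dense. So it contains rational $Q_1,Q_2$ with $M(P_1)>M(Q_1)>M(Q_2)>M(P_2)$. Approximating $P_1$ and $P_2$ by rational matrices, we get
\[
M(TP_1)\ge M(TQ_1)>M(TQ_2)\ge M(TP_2).
\]
The same argument works with $M$ and $M\circ T$ interchanged.
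\end{proof}

For $D_1,D_2\in\D$ and rational $q_1,q_2\in\Delta$, we write
\[
(D_1,q_1)\succeq(D_2,q_2)\qquad\text{if}\qquad F(\lambda D_1,p,q_1)\ge F(\lambda D_2,p,q_2),
\]
where $p\in\Delta$ and $\lambda>0$ are rational and such that both sides are defined. The choice of $(p,\lambda)$ does not matter, since Lemma~\ref{lem:shrink} reduces any two choices to a common one with uniform $p$ and small $\lambda$. Thus, $\succeq$ is a total preorder. It is invariant under multiplying $D_1$ and $D_2$ by the same positive rational number. We denote ties by $\sim$.

\begin{lemma}\label{lem:order}
The relation $(D_1,q)\succeq(D_2,q)$ does not depend on $q$. Moreover, for every permutation $\pi$, we have $(\pi D,q)\sim(D,q)\sim(D,\pi q)$.
\end{lemma}

\begin{proof}
By symmetry, $(D_1,q)\succeq(D_2,q)$ is equivalent to $(D_1^\top,p)\succeq(D_2^\top,p)$ for any rational $p$. This proves the first claim.

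An automorphism of a total preorder that has finite order sends each point to a tied point, since otherwise its iterates would form a strict cycle. By class-symmetry, $(D,q)\mapsto(\pi D,\pi q)$ is such an automorphism, so $(\pi D,\pi q)\sim(D,q)$. By the first claim, $D\mapsto\pi D$ is then an automorphism of the common preorder on $\D$, so $(\pi D,q)\sim(D,q)$ for every $q$. Finally, $(D,\pi q)\sim(\pi D,\pi q)\sim(D,q)$.
\end{proof}

We call rational vectors $q,q'\in\Delta$ \emph{twins} if $(D,q)\sim(D,q')$ for all $D\in\D$. By Lemma~\ref{lem:order}, $q$ and $\pi q$ are twins.

\subsection{Random batches and differential equations}

Fix rational $p,q,q'\in\Delta$ and a common denominator $d$ of $q$ and $q'$. Draw $d$ elements without replacement from $3d$ elements with class sizes $3dq$. Let $\xi$ be the vector of class counts in the sample minus its mean $dq$. Define $\xi'$ in the same way from $q'$. Then $\xi$ is an \emph{integer} vector in $V$, and
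\begin{equation}\label{eq:xi}
\E\xi=0,\qquad \E\,\xi\xi^\top=\frac{2d^2}{3d-1}\,\Sigma_q,\qquad
\E\,\xi_1^3=\frac{2d^3\,q_1(1-q_1)(1-2q_1)}{(3d-1)(3d-2)}.
\end{equation}
Below, $L$ runs over the positive integers for which $Lpq^\top$ and $Lp(q')^\top$ are integer matrices, and $\D_L$ is the lattice of all $D\in\D$ such that $LD$ is an integer matrix.

\begin{lemma}\label{lem:tie}
Let $D,D'\in\D_L$ lie in fixed compact subsets of $\inter K(p,q)$ and $\inter K(p,q')$, respectively, and let $(D,q)\sim(D',q')$. If $L$ is large enough, then for every contrast $u$,
\[
\E\,F\bigl(D+u\xi^\top/L,\,p,\,q\bigr)=\E\,F\bigl(D'+u(\xi')^\top/L,\,p,\,q'\bigr).
\]
\end{lemma}

\begin{proof}
Let $u=e_i-e_j$ and $\nu=d(e_i+2e_j)$. Consider the integer matrices
\[
\C=(Lp-\nu)q^\top+LD,\qquad \C'=(Lp-\nu)(q')^\top+LD'.
\]
For large $L$, their entries are positive and $3d\le\varepsilon(L-3d)$. They have the same row sums, their predicted proportions are $q$ and $q'$, and their centered matrices are $\frac{L}{L-3d}D$ and $\frac{L}{L-3d}D'$. Hence, $M(\C)=M(\C')$.

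Append a batch with class sizes $\nu$. For the first classifier, the confusion matrix of the batch is distributed as
\[
e_i(dq+\xi)^\top+e_j(2dq-\xi)^\top=\nu q^\top+u\xi^\top.
\]
The combined matrix is therefore $L(pq^\top+D)+u\xi^\top$, and similarly for the second classifier. By noise consistency, the two expected scores are equal.
\end{proof}

\begin{lemma}\label{lem:pde}
Let $q,q'$ be twins and let $f=F(\cdot,p,q)$. On $\Omega=\inter K(p,q)\cap\inter K(p,q')$, for every contrast $u$,
\begin{equation}\label{eq:pde}
\sum_{g<h}\bigl(q_gq_h-q'_gq'_h\bigr)\,\partial^2_{uu_{gh}^\top}f=0.
\end{equation}
If $m=2$ and $q'=(q_2,q_1)\ne q$, then $\partial^3_{uu^\top}f=0$ on $\Omega$.
\end{lemma}

\begin{proof}
Since $q$ and $q'$ are twins, $F(\cdot,p,q')=f$ on $\Omega$. Let $\chi$ be a smooth function with compact support in $\Omega$. Apply Lemma~\ref{lem:tie} with $D'=D$, multiply by $\chi(D)$, and sum over $D\in\D_L$. The shifts $u\xi^\top/L$ and $u(\xi')^\top/L$ belong to $\D_L$, so we can change the summation variable. For large $L$, we get
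\[
\sum_{D\in\D_L\cap\Omega}f(D)\Bigl[\E\,\chi\bigl(D-u\xi^\top/L\bigr)-\E\,\chi\bigl(D-u(\xi')^\top/L\bigr)\Bigr]=0.
\]
The bracket vanishes outside a fixed compact subset of $\Omega$. By Taylor's formula, \eqref{eq:sigma}, and~\eqref{eq:xi}, it equals
\[
\frac{d^2}{(3d-1)L^2}\sum_{g<h}\bigl(q_gq_h-q'_gq'_h\bigr)\,\partial^2_{uu_{gh}^\top}\chi(D)+O(L^{-3})
\]
uniformly in $D$. Multiply the identity by $L^{2-\dim\D}$ and let $L\to\infty$. The Riemann sums converge because $f$ is continuous, and we obtain~\eqref{eq:pde}.

In the binary case with $q'=(q_2,q_1)\ne q$, the second moments in~\eqref{eq:xi} coincide, while the third moments are nonzero and have opposite signs. The bracket is then a nonzero constant times $L^{-3}\partial^3_{uu^\top}\chi(D)$, up to $O(L^{-4})$. We multiply by $L^{3-\dim\D}$ and conclude in the same way.
\end{proof}

\subsection{The measure near the baseline}

Call $q\in\Delta$ \emph{generic} if it is not uniform and the vectors $(q_{\pi(g)}q_{\pi(h)})_{g<h}$, $\pi\in S_m$, span $\R^{\binom m2}$. The representation on pairs has no repeated irreducible components. So the spanning condition means that $(q_gq_h)_{g<h}$ has a nonzero projection onto each component. Each projection is a homogeneous polynomial map of $q$, and it is not identically zero because the monomials $q_gq_h$ are linearly independent. Hence, the generic vectors form an open dense subset of $\Delta$. Let $G$ be the set of rational generic vectors.

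\begin{lemma}\label{lem:local}
There is $k\in\{1,\dots,m-1\}$ such that for all rational $p\in\Delta$ and all $q\in G$, we have $F(D,p,q)=c(p,q)\,\sigma_k(D)$ in a neighborhood of $D=0$, with $c(p,q)>0$.
\end{lemma}

\begin{proof}
Consider $f=F(\cdot,p,q)$ on an open ball around $0$, in the Frobenius norm, that lies in all the sets $K(p,\pi q)$. By Lemma~\ref{lem:order}, $f(\pi D)=f(D)$.

\emph{Step 1: $f$ is a polynomial.}
Fix a contrast $u$ and apply~\eqref{eq:pde} with $q'=\pi q$ for all $\pi$. The coefficient vectors of these equations have zero sum. Since $q$ is generic, they span the whole zero-sum hyperplane of $\R^{\binom m2}$. So $\partial^2_{uw^\top}f$ is the same distribution for all contrasts $w$, and we denote it by $2\rho_u$. A quadratic form is determined by its values on the contrasts, which gives
\begin{equation}\label{eq:hessian}
\partial_{uv^\top}\partial_{uw^\top}f=\langle v,w\rangle\,\rho_u\qquad\text{for all }v,w\in V.
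\end{equation}
We claim that
\begin{equation}\label{eq:rho}
\partial_{uv^\top}\rho_u=0\qquad\text{for all }v\in V.
\end{equation}
For $m=2$, this is the last part of Lemma~\ref{lem:pde}. For $m\ge3$, take a unit vector $w\in V$ orthogonal to $v$. Then~\eqref{eq:hessian} gives
\[
\partial_{uv^\top}\rho_u=\partial_{uv^\top}\partial^2_{uw^\top}f=\partial_{uw^\top}\bigl(\partial_{uv^\top}\partial_{uw^\top}f\bigr)=0.
\]
Thus, the third derivative of $f$ along each vector of a basis of $\D$ is zero. All partial derivatives of order greater than $2\dim\D$ then vanish, so $f$ is a polynomial on the ball.

\emph{Step 2: all $\rho_u$ are equal to one constant.}
Let $D$ be a rational point of the ball. By~\eqref{eq:hessian} and~\eqref{eq:rho}, for large $L$,
\[
\E f(D+u\xi^\top/L)=f(D)+\frac{\E\|\xi\|^2}{2L^2}\,\rho_u(D).
\]
Apply Lemma~\ref{lem:tie} with $q'=q$, $D'=\pi D$, and a large $L$ for which $D\in\D_L$. It gives $\rho_u(\pi D)=\rho_u(D)$ for every contrast $u$. On the other hand, differentiating $f(\pi D)=f(D)$ gives $\rho_{\pi u}(\pi D)=\rho_u(D)$. Therefore, $\rho_{\pi u}=\rho_u$, so all the polynomials $\rho_u$ coincide. By~\eqref{eq:rho}, their common value is a constant $\rho$.

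\emph{Step 3: $\rho=0$.}
The function $F(\cdot,p,q)$ is bounded and is a polynomial near $0$. So on all of $K(p,q)$ it differs from its second-order Taylor polynomial by $O(\|D\|^3)$. The constant baseline, together with \eqref{eq:sigma}, \eqref{eq:null}, and~\eqref{eq:hessian}, yields
\[
0=\E F(D_L,p,q)=\frac{\rho}{L-1}\sum_{i<j}p_ip_j\sum_{g<h}q_gq_h+O(L^{-3/2}).
\]
Hence, $\rho=0$.

\emph{Step 4: $f$ is a combination of $\sigma_1,\dots,\sigma_{m-1}$.}
For fixed $v\in V$, the expression $\partial^2_{uv^\top}f$ is a quadratic form in $u$ that vanishes on the contrasts. So it vanishes for all $u\in V$. By polarization,
\[
\partial_{uv^\top}\partial_{uw^\top}f=0=\partial_{vu^\top}\partial_{wu^\top}f\qquad\text{for all }u,v,w\in V.
\]
The homogeneous part of $f$ of degree $\ell$ is determined by the multilinear expression
\[
\partial_{v_1w_1^\top}\cdots\partial_{v_\ell w_\ell^\top}f(0),\qquad v_1,\dots,v_\ell,w_1,\dots,w_\ell\in V.
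\]
We have just shown that it is alternating in $v_1,\dots,v_\ell$ and in $w_1,\dots,w_\ell$. So it is zero for $\ell\ge m$, and for $\ell<m$ it is an $S_m$-invariant bilinear form on $\Lambda^\ell V$. It must then be a multiple of $\det(\langle v_a,w_b\rangle)_{a,b}$, which is the form obtained in the same way from $\sigma_\ell$. Since $f(0)=0$, we get $f=\sum_{\ell=1}^{m-1}c_\ell\sigma_\ell$.

\emph{Step 5: exactly one term is present.}
By the invariance of $\succeq$ under scaling, the sign of $f(\lambda D)$ is the same for all rational $\lambda\in(0,1]$. Suppose that $c_k$ and $c_\ell$ are nonzero for some $k<\ell$. Up to signs, $\sigma_1(D),\dots,\sigma_{m-1}(D)$ are the coefficients of the characteristic polynomial of $D$ on $V$. Scaled companion matrices therefore give a number $\eta>0$ and, for all small $t>0$, a matrix $D$ in the ball with
\[
c_k\sigma_k(D)=t,\qquad c_\ell\sigma_\ell(D)=-\eta,\qquad \sigma_j(D)=0\quad\text{for }j\ne k,\ell.
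\]
For $t<\eta$, the value $f(\lambda D)=t\lambda^k-\eta\lambda^\ell$ is negative at $\lambda=1$ and positive for small $\lambda$, a contradiction. Thus, $f=c\,\sigma_k$ for some $k$.

Since $F(\Sigma_q,q,q)=1>F(0,q,q)$, we have $f(\lambda\Sigma_q)>0$ for small rational $\lambda>0$, so $c>0$. It follows that $\sigma_k$ represents the common preorder on $\D$ from Lemma~\ref{lem:order}. Different $\sigma_k$ have different zero sets, so $k$ does not depend on $p$ and $q$.
\end{proof}

\subsection{The normalization}

Fix a rational $p^*\in\Delta$ and put $\gamma(q)=c(p^*,q)$ for $q\in G$. Using $p^*$ and a small $\lambda$ in the definition of $\succeq$, we see that $\gamma(q)\sigma_k(D)$ represents $\succeq$ on $\D\times G$. For $p,q\in G$, put
\[
Y(D,p,q)=\gamma(p)\gamma(q)\,\sigma_k(D),
\]
and let $J(p,q)$ be the set of its values on $K(p,q)$. This is a compact interval. It contains $0$ in its interior, because $\sigma_k$ takes both signs on $\D$. Let $J(p)$ be the union of $J(p,q)$ over $q\in G$.

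For fixed $p$, the functions $F$ and $Y$ order the pairs $(D,q)$ in the same way. Hence,
\begin{equation}\label{eq:phi}
F(D,p,q)=\varphi_p\bigl(Y(D,p,q)\bigr)\qquad\text{for all }p,q\in G,\ D\in K(p,q),
\end{equation}
with a strictly increasing function $\varphi_p$ on $J(p)$. This function is continuous, since its image is a union of intervals containing $0$ and hence an interval. It is linear near $0$ by Lemma~\ref{lem:local}. By the symmetry of $M$,
\begin{equation}\label{eq:glue}
\varphi_p=\varphi_q\qquad\text{on }J(p,q)=J(q,p).
\end{equation}

We will use the following observation twice. If every point of $\Delta$ has a neighborhood $O$ such that a given function on $G$ is constant on $G\cap O$, then this function is constant. This holds because $G$ is dense and $\Delta$ is connected.

\begin{lemma}\label{lem:norm}
The value $\gamma(p)^2\sigma_k(\Sigma_p)$ is the same for all $p\in G$.
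\end{lemma}

\begin{proof}
This value equals $\varphi_p^{-1}(1)$, since $F(\Sigma_p,p,p)=1$. Fix $t\in(0,1)$ and $p^0\in\Delta$. For any $p$ and $q$, there is a nonnegative matrix with row sums $p$, column sums $q$, and diagonal entries $\min\{p_i,q_i\}$. It tends to $\diag(p^0)$ as $p,q\to p^0$. So for all $p,q\in G$ near $p^0$, the function $F(\cdot,p,q)$ exceeds $t$ somewhere. It vanishes at $0$, so it also takes the value $t$. By~\eqref{eq:phi} and~\eqref{eq:glue}, $\varphi_p^{-1}(t)=\varphi_q^{-1}(t)$. By the observation above, $\varphi_p^{-1}(t)$ does not depend on $p$. It remains to let $t\to1$.
\end{proof}

We multiply $\gamma$ by a constant to make this value equal to one, and rescale the argument of $\varphi_p$ accordingly. From now on,
\[
\gamma(q)=\sigma_k(\Sigma_q)^{-1/2},\qquad Y=\CC_k,\qquad \varphi_p(1)=1.
\]
In particular, any $q,q'\in G$ with $\sigma_k(\Sigma_q)=\sigma_k(\Sigma_{q'})$ are twins. This gives many more twins than the permutations do.

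\begin{lemma}\label{lem:twins}
Let $m\ge3$. Every neighborhood of a point $q^0\in G$ contains distinct $q,q'\in G$ with $\sigma_k(\Sigma_q)=\sigma_k(\Sigma_{q'})$.
\end{lemma}

\begin{proof}
All points near $q^0$ are generic, so we only need $q$ and $q'$ to be rational. The principal minor of $\Sigma_q$ on a set $I$ is $\prod_{i\in I}q_i\cdot\sum_{j\notin I}q_j$. Hence, $\sigma_k(\Sigma_q)=(k+1)s_{k+1}(q)$, where $s_j$ is the $j$-th elementary symmetric polynomial. Keep $\bar q=(q_4^0,\dots,q_m^0)$ fixed and vary the first three coordinates with their sum fixed. With $s_{-1}=0$, we have
\[
s_{k+1}(q)=\text{const}+s_{k-1}(\bar q)\,s_2(q_1,q_2,q_3)+s_{k-2}(\bar q)\,q_1q_2q_3.
\]
For $k=1$, this is a function of $\|x\|^2$, where $x=(q_1,q_2,q_3)$. For $k\ge2$, we have $s_{k-2}(\bar q)>0$, and it is a function of $x_1x_2x_3$, where $x_i=q_i+s_{k-1}(\bar q)/s_{k-2}(\bar q)>0$. In both cases, $x$ has a fixed rational sum $S$. We need two distinct rational triples with sum $S$, close to a given triple, that have the same norm if $k=1$ and the same product if $k\ge2$.

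Such real triples $x\ne x'$ exist, since a continuous real function on a disk is not injective. If $k=1$, write $x'=x+\delta$, where $\delta\ne0$ has zero sum. Then $x$ solves the two independent linear equations
\[
x_1+x_2+x_3=S,\qquad 2\langle\delta,x\rangle+\|\delta\|^2=0.
\]
If $k\ge2$, write $x_i'=\theta_ix_i$, where $\theta_1\theta_2\theta_3=1$ and $\theta\ne(1,1,1)$. Then $x$ solves the two independent linear equations
\[
x_1+x_2+x_3=S,\qquad \langle\theta,x\rangle=S.
\]
Replace $\delta$ by a nearby rational vector with zero sum, or $\theta$ by a nearby rational vector with product one. The new system has rational coefficients and full rank, so it has a rational solution near $x$. This solution and the corresponding $x'$ are the required triples.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

We show that $\varphi_p$ is linear for every $p\in G$. Since $\varphi_p(1)=1$, it is then the identity.

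\paragraph{Two classes}
Here $k=1$ and $Y=\CC$. Fix $y\in(-1,1)$ and $p^0\in\Delta$. Choose $q\in G$ close to $p^0$ if $y\ge0$, and close to $(p_2^0,p_1^0)$ if $y<0$. For all $p\in G$ near $p^0$, some matrix with these row and column sums is nearly diagonal or nearly antidiagonal, respectively, so $y\in J(p,q)$. By~\eqref{eq:glue}, $\varphi_p(y)=\varphi_q(y)$ for all such $p$. Therefore, all $\varphi_p$ coincide on $(-1,1)$ with one function $\varphi$.

Apply the last part of Lemma~\ref{lem:pde} with $p=q\in G$. Since CC is a linear coordinate on the line $\D$, we get $\varphi'''=0$ on the image of $\Omega$ under CC. As $q\to(\frac12,\frac12)$, these images exhaust $(-1,1)$. So $\varphi$ is a polynomial. It is linear near $0$, and hence everywhere.

\paragraph{Three or more classes}
It suffices to show that $\varphi_p$ is affine near each interior point $y\ne0$ of $J(p)$. For some $q^0\in G$, the function $Y(\cdot,p,q^0)$ takes a value of the same sign as $y$ and of larger modulus. Shrinking the corresponding matrix gives $D^0\in\inter K(p,q^0)$ with $Y(D^0,p,q^0)=y$. Take twins $q\ne q'$ from Lemma~\ref{lem:twins}. If they are close enough to $q^0$, then a multiple $D^1$ of $D^0$ satisfies
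\begin{equation}\label{eq:point}
D^1\in\inter K(p,q)\cap\inter K(p,q'),\qquad Y(D^1,p,q)=y.
\end{equation}

We have $\Sigma_q\ne\Sigma_{q'}$, because for $m\ge3$ the products $q_gq_h$ with $g\ne h$ determine $q$. So we can fix a contrast $u$ with $u^\top(\Sigma_q-\Sigma_{q'})u\ne0$. Minors are affine under rank-one perturbations, so
\[
\sigma_k(D+uv^\top)=\sigma_k(D)+\langle z(D),v\rangle\qquad\text{for all }v\in V,
\]
where $z\colon\D\to V$ is a homogeneous polynomial map. Put $Q(D)=z(D)^\top(\Sigma_q-\Sigma_{q'})z(D)$. If $D$ is the identity operator on $V$, then $z(D)=\binom{m-2}{k-1}u$, so $Q$ is not identically zero. The set where $Q\ne0$ is therefore dense and invariant under scaling. After perturbing and rescaling $D^1$, we may assume that~\eqref{eq:point} holds and $Q(D^1)\ne0$.

Equation~\eqref{eq:pde} contains only derivatives along the subspace $\{uv^\top:v\in V\}$. Since $f$ is continuous, the equation holds on each translate of this subspace: test it against the product of a test function on the subspace and an approximate identity on a complement. On the translate through $D^1$, Equation~\eqref{eq:phi} gives
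\[
f(D^1+uv^\top)=\varphi_p\bigl(y+\gamma(p)\gamma(q)\langle z(D^1),v\rangle\bigr).
\]
By~\eqref{eq:sigma}, Equation~\eqref{eq:pde} thus becomes $Q(D^1)\,\varphi_p''=0$ near $y$. So $\varphi_p$ is affine near $y$, as required.

\medskip

In both cases, \eqref{eq:phi} shows that $M=\CC_k$ whenever $p,q\in G$. Such matrices are dense, so $M=\CC_k$ everywhere by continuity. Finally, for $m\ge3$, Statement~\ref{st:angle} and maximal agreement exclude $k=m-1$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\end{document}
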